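# The Optimal Synchronization Length for Near–Far Resistant Cell Search with Rayleigh Multipath and Frequency Offsets, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the number of samples needed to identify up to \(K\) active cells out of \(C\). The cells have \(L\)-tap Rayleigh channels with unknown delay profiles, unequal powers and normalized frequency offsets of at most \(\epsilon\). The terminal observes \(M\) frames of \(N\) samples, which may carry different synchronization sequences. Block sparse recovery of the channels requires \(N\ge KL\). We show that, for detecting the identities, the optimal length is
\[
L+\min\Big\{K\sqrt{L/M},\ \tfrac{C}{M}\sqrt{1+\epsilon L}\Big\}
\]
up to logarithmic factors. Here the sequences are fixed and must work for every active set, the signal energy is polynomially large, and the power ratio between cells exceeds an explicit threshold, which is \(L^{1/4}\) for a single observation. This length is attained by multitone sequences with a polynomial-time detector, for any correlation between frames. The converse holds for all sequences and all detectors. We also show that, at a somewhat larger power ratio, random Gaussian sequences need \(KL\) samples up to logarithmic factors, whichever detector is used.

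**Keywords**—cell search, block sparse signals, generalized multiple measurement vectors, support recovery, near–far resistance, frequency offset

## I. INTRODUCTION

A terminal in a heterogeneous network receives synchronization signals from several base stations at very different power levels. Each signal passes through a multipath channel and is shifted in frequency. In [1], the task of finding these base stations was formulated as block sparse recovery [2], with one block of \(L\) channel taps for each candidate. Several frames give a multiple measurement vector (MMV) model if the sequences are repeated, and a generalized MMV (GMMV) model [3] if they change.

Recovering the channels of \(K\) cells in a frame takes at least \(KL\) samples, and the greedy algorithms of [1] stop working beyond this point. The identities of the cells, however, contain much less information than their channels. In the simulations of [1], a convex program finds the identities even when \(KL>N\). This raises the question of how short the signals can be if detection is to remain near–far resistant [4], that is, if strong cells must not hide weak ones.

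Support recovery with fewer measurements than unknowns has been studied through second order statistics. With independent Gaussian matrices of \(n<K\) rows, on the order of \((K/n)^2\log C\) measurement vectors suffice for a fixed support when \(n\) is at least logarithmic in \(C\) [5]. Viewing \(L\) frequency bands as \(L\) vectors with \(N/L\) rows each suggests the scale \(K\sqrt L\). But the bound in [5] grows with the fourth power of the amplitude ratio, and it concerns one ensemble of matrices. Covariance based activity detection is developed in [6] and extended beyond block fading in [7].

Another line of work designs the signals. Compressive signatures for asynchronous users are studied in [8]. On–off signatures and OFDM tones are used for neighbor discovery in [9], [10]. If on–off signatures must leave each cell a free position for every active set, they form a superimposed code [11], and for large \(C\) their length is at least of order \(K^2\) [12].

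In this work, we determine the optimal length for the convolutional channel itself, up to logarithmic factors and under the assumptions of Section II. Take one observation, \(C\ge K\sqrt L\), polynomially large energy and a power ratio of at least \(L^{1/4}\). The optimal length is then \(L+K\sqrt L\). The general formula also gives the effects of frequency offsets and of changing the sequences between frames. Our main tool is a converse which places no structure on the sequences. Given any family that is too short, it selects a few cells, offsets and short filters that together reproduce the signal of another cell.

We use several known ideas. The tone patterns are random analogues of optical orthogonal codes [13], and they tolerate several cells per position, as do the selectors of [14]. Each tone is decoded by hierarchical hard thresholding [15], [16], after windowing of the kind used in sparse Fourier transforms [17]. The converse adapts the covering arguments for superimposed codes, with the counting of positions replaced by a log-determinant potential as in [18].

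*Notation:* \(\|\cdot\|\) is the \(\ell_2\) norm, \(\|\cdot\|_F\) the Frobenius norm, \((\cdot)^*\) the hermitian transpose and \(x*y\) the linear convolution. We write \(e(x)=\exp(2\pi\sqrt{-1}\,x)\) and \(\hat x(f)=\sum_t x(t)e(-ft)\). The distance from \(f\) to the nearest integer is \(\langle f\rangle\). The symbols \(c,c_0,c_1,c_2\) denote positive absolute constants, and \(c\) may change between occurrences.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

Let \(2\le K\le C\), \(0\le\epsilon\le 1/2\) and \(E,P\ge1\). Cell \(j\in\{1,\dots,C\}\) has sequences \(s_j^{(1)},\dots,s_j^{(M)}\) supported on \(\{0,\dots,N-L\}\), with \(\sum_m\|s_j^{(m)}\|^2\le E\). In particular, \(N\ge L\). Each frame is observed \(R\) times, through several antennas or by repetition. For \(0\le t<N\), the terminal receives
\[
y^{(m,r)}(t)=\sum_{j\in\mathcal S}e(\epsilon_jt)\,\big(h_j^{(m,r)}*s_j^{(m)}\big)(t)+w^{(m,r)}(t). \tag{1}
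\]
Here \(|\mathcal S|\le K\), the offsets are real numbers with \(|\epsilon_j|\le\epsilon\), and the noise samples are i.i.d. \(\mathcal{CN}(0,1)\). The case \(M=1\) is the MMV model.

Each channel has taps \(0,\dots,L-1\), which are independent across cells and delays and independent of the noise. Over the \(MR\) observations, tap \(\ell\) of cell \(j\) has distribution \(\mathcal{CN}(0,P_{j\ell}\Theta)\). The correlation matrix \(\Theta\) is fixed, with unit diagonal and condition number \(\kappa\). The delay profiles are arbitrary, subject to
\[
1\le\sum_\ell P_{j\ell}\le P .
\]
This allows different delay spreads and different propagation delays within the window, as in [1]. The phase which an offset accumulates between frames conjugates \(\Theta\) by a diagonal unitary matrix. We omit it, because our proofs use only the diagonal and the eigenvalues of \(\Theta\).

**Definition 1.** Fix \(0<\eta\le1/10\). A scheme, consisting of sequences and a detector, is *reliable* if the detector outputs \(\mathcal S\) with probability at least \(1-\eta\) for every admissible choice of \(\mathcal S\), offsets and delay profiles. The smallest \(N\) of a reliable scheme is denoted by \(N^\star\).

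The probability is over fading and noise only. The detector is not asked to estimate the channels or the offsets. Our results are stated in terms of
\[
\Psi=\min\Big\{K\sqrt{\frac LM},\ \frac CM\sqrt{1+\epsilon L}\Big\},\qquad P_0=\kappa\sqrt R\,(ML)^{1/4}, \tag{2}
\]
and the logarithms \(\Lambda=\log_2(CLMP/\eta)\) and \(\Lambda'=\log_2(2CLMRE)\).

Section III constructs a reliable scheme and Section IV gives lower bounds. Section V combines them.

## III. SYNCHRONIZATION SIGNALS AND DETECTION ALGORITHM

Each cell transmits on a few tones, and on all of them it sends the same sign sequence over successive symbols. Multipath acts on a tone as a single gain. The cells that meet on one tone can therefore be separated by sparse recovery, provided there are not too many. The patterns ensure that no choice of interferers and offsets overloads a quarter of the tones of any cell.

### A. Windows

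Let \(J=\lceil c_1\Lambda\rceil\). For an integer \(a\ge2\), let \(\omega_a\) be the \(J\)-fold convolution of the uniform distribution on \(\{0,\dots,a-1\}\). It is a probability vector supported in \([0,Ja)\), and
\[
\frac1{Ja}\le\|\omega_a\|^2\le\frac1a,\qquad
|\hat\omega_a(f)|\le2^{-J}\ \text{ if }\langle f\rangle\ge\frac1a,\qquad
|\hat\omega_a(f)|\ge\frac12\ \text{ if }|f|\le\frac1{8Ja}. \tag{3}
\]
The second bound holds because each factor of \(\hat\omega_a\) has modulus at most \(1/(2a\langle f\rangle)\). The third follows from \(|\hat\omega_a(f)-1|\le\pi Ja|f|\).

### B. Tone Patterns

A tone is a pair \((m,b)\) with \(b\in\mathbb Z_L\), and stands for frequency \(b/L\) in frame \(m\). Each cell is assigned to a region of \(U\) tones in one of two ways.

*Shared allocation:* There is one region, consisting of all \(U=ML\) tones. Put \(K'=K\).

*Split allocation:* Let \(\beta_0=\lceil\epsilon L\rceil+1\). If \(L\ge3\beta_0\), each frame contains \(G=\lfloor L/(3\beta_0)\rfloor\) regions of \(U=\beta_0\) consecutive tones, starting at the multiples of \(3\beta_0\). Otherwise each frame is one region, so that \(G=1\) and \(U=L\). The cells are divided as evenly as possible among the \(MG\) regions. Put \(K'=C/(MG)\).

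In both cases, a cell shares its region with at most \(K'\) other active cells. Define
\[
k=1+\big\lfloor16K'\sqrt{J/U}\big\rfloor
\]
and use the allocation with the smaller \(k\). The split allocation has \(GU\ge L/6\) and \(U\le3\beta_0\). Hence
\[
kL\le L+c\sqrt J\,\Psi. \tag{4}
\]

**Lemma 1.** Each cell \(j\) can be given a nonempty subset \(\mathcal D_j\) of its region, with \(|\mathcal D_j|\le2\sqrt{JU}\), such that for distinct \(i,j\) in the same region and all \(d\in\mathbb Z_L\),
\[
\big|\mathcal D_j\cap(\mathcal D_i+(0,d))\big|\le4\sqrt{J/U}\,|\mathcal D_j|.
\]

*Proof:* If \(U\le J\), take the whole region. Otherwise include each tone independently with probability \(\sqrt{J/U}\). The size \(|\mathcal D_j|\) has mean \(\sqrt{JU}\ge J\), and is within a factor two of its mean except with probability \(2\exp(-J/8)\). Each intersection is binomial with mean at most \(J\), and exceeds \(2J\) with probability at most \(\exp(-J/3)\). For large \(c_1\), a union bound over \(C\) sizes and \(C^2L\) intersections completes the proof. ∎

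### C. Synchronization Signals

A frame consists of \(n=c_2kJ^3\) symbols of length \(T=(2J+1)L\), where \(c_2\) is an integer. Thus \(N=nT+L-1\). For signs \(v_j(p)\in\{\pm1\}\) and an amplitude \(\alpha\), both chosen in Appendix A, let
\[
s_j^{(m)}(t)=\alpha\,v_j(\lfloor t/T\rfloor)\sum_{b:(m,b)\in\mathcal D_j}e(bt/L),\qquad0\le t<nT. \tag{5}
\]
For \(x=(x_1,\dots,x_C)\) with \(x_j\in\mathbb C^n\), define \((\Phi x)(p)=\sum_jv_j(p)x_j(p)\).

Let \(\mathcal X(k,q)\) be the set of such \(x\) with at most \(k\) non-zero blocks, each having at most \(q\) non-zero DFT coefficients. A nearest point \(\Pi(x)\) in \(\mathcal X(k,2J)\) is found by keeping the \(2J\) largest DFT coefficients of each block, and then the \(k\) largest blocks.

### D. Detection Algorithm

Put \(\psi=\omega_{n/J}/\|\omega_{n/J}\|\), \(\theta=\eta/(8K)\) and \(\mu=\alpha\sqrt\theta\). Let \(\mathcal E\subset[-\epsilon,\epsilon]\) be a set of at most \(8JL+2\) trial offsets, such that every admissible offset is within \(1/(16JL)\) of one of them.

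Step 1. For each tone \((m,b)\) and each \(\epsilon'\in\mathcal E\), set \(f=b/L+\epsilon'\) and compute
\[
z(p)=\psi(p)\sum_t\omega_{2L}(t)\,e(-ft)\,y^{(m,1)}(pT+L+t),\qquad0\le p<n.
\]

Step 2. Starting from \(\tilde x=0\), repeat \(\tilde x\leftarrow\Pi\big(\tilde x+\Phi^*(z-\Phi\tilde x)\big)\) a total of \(J\) times.

Step 3. The tone \((m,b)\) votes for the pair \((j,\epsilon')\) if \((m,b)\in\mathcal D_j\) and \(\|\tilde x_j\|\ge\mu/4\).

Step 4. Declare \(j\) active if some pair \((j,\epsilon')\) has at least \(|\mathcal D_j|/2\) votes.

**Theorem 1.** Suppose that
\[
E\ge c_0\Lambda^6K\big(K+\sqrt{ML}\big)/\eta. \tag{6}
\]
Then the signs and the amplitude can be chosen so that the above scheme is reliable for every \(\Theta\), and
\[
N\le c_0\Lambda^5(L+\Psi).
\]
The detector uses a number of arithmetic operations polynomial in \(C,L,M\) and \(\Lambda\).

*Proof:* See Appendix A.

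The power ratio \(P\) enters the length, the energy and the running time only through its logarithm. The true offsets need not lie on the trial grid. The patterns and signs are obtained by a random choice and then fixed.

## IV. LOWER BOUNDS

### A. Arbitrary Sequences

**Theorem 2.** If \(\Theta\) is nonsingular, every reliable scheme satisfies
\[
N\ge\frac{c}{\Lambda'^2}\,\min\Big\{1,\frac P{P_0}\Big\}\,\Psi .
\]

*Proof:* See Appendices B and C.

To see the origin of the square root, take \(M=1\) and ignore logarithms. A channel with \(L\) taps can assign separate gains to about \(L\) frequency bands, each of dimension \(D\approx N/L\). We find \(D\sqrt L\) cells which reproduce any other cell in all but \(\sqrt L\) bands. Each remaining band is reproduced by \(D\) further cells. One cell is therefore hidden by about \(D\sqrt L\approx N/\sqrt L\) others. Frequency offsets allow the further cells to be moved to the bands where they are needed, so that fewer identities suffice for the construction.

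### B. Equal Average Powers

If a small error probability is required, fading alone produces the necessary power imbalance.

**Theorem 3.** Let \(M=R=1\) and \(\eta\le c/\sqrt{L\Lambda'}\). For every \(P\ge1\), every reliable scheme satisfies \(N\ge c\Psi/\Lambda'^2\).

*Proof:* See Appendix D.

### C. Random Spread Spectrum Sequences

With unstructured sequences, a better detector cannot provide the gain of Theorem 1.

**Theorem 4.** Let the samples of all sequences be i.i.d. circular Gaussian, with mean total energy \(E\) per cell. Suppose that \(P\ge8\kappa\sqrt{MRL}\) and \(N\le cKL/\Lambda'^3\). Then, with probability at least \(1/2\) over the sequences, no detector is reliable, even for \(\epsilon=0\).

*Proof:* See Appendix D.

## V. CONSEQUENCES FOR CELL SEARCH

### A. The Optimal Length

In this section we assume (6), and that \(R,E,P\) and \(1/\eta\) are bounded by a fixed power of \(CLM\). The symbol \(\approx\) denotes equality up to powers of \(\log(CLM)\). Theorems 1–3 and the inequality \(N\ge L\) give the following.

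**Corollary 1.** If \(P\ge P_0\), or if the hypotheses of Theorem 3 hold, then \(N^\star\approx L+\Psi\).

Two special cases separate the effects of the parameters.

**Corollary 2.** Under the hypotheses of Corollary 1, if \(C\ge K\sqrt{ML}\), then for every \(\epsilon\),
\[
N^\star\approx L+K\sqrt{L/M}.
\]

**Corollary 3.** Under the hypotheses of Corollary 1, if \(C=K\) and \(M=1\), then
\[
N^\star\approx L+K\sqrt{1+\epsilon L}.
\]

Thus, with few identities, multipath has only an additive cost as long as \(\epsilon\le1/L\). Larger offsets make its cost multiplicative.

### B. Remarks on MMV, GMMV and Correlation

In the setting of Corollary 2, with \(N\) above \(L\) by a sufficient logarithmic factor, the number of cells that can be found is about \(N\sqrt{M/L}\). Changing the sequences over \(M\) frames gains a factor \(\sqrt M\). Repeating them, or adding antennas, gains at most logarithmic factors as long as \(P\ge P_0\).

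Correlation enters only through the threshold \(P_0\). For Gauss–Markov fading with coefficient \(0\le\rho<1\) and independent antennas, \(\kappa\le(1+\rho)^2/(1-\rho)^2\). Once \(P\ge P_0\), such a channel needs the same length, up to logarithmic factors, as an uncorrelated one.

Some dependence on \(\kappa\) is unavoidable. If \(\rho=1\) and \(\epsilon=0\), the symbols of the one-frame design can be distributed over the \(M\) frames. This gives \(N\le c\Lambda^5(L+K\sqrt L/M)\).

### C. Remarks on the Assumptions

The energy must appear in the converse. Without noise and offsets, each cell could send one tone of its own frequency, and Prony's method would identify the cells with \(N=2L+2K-2\).

The fading model is needed for Theorem 1. If \(M=1\) and \(C\ge2K\), identifying the support for every possible channel requires any \(2K\) blocks to be linearly independent, and hence \(N\ge2KL\).

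Theorems 2 and 3 concern the worst active set for fixed sequences, and make no claim about randomly drawn active sets. For \(P<P_0\) and constant \(\eta\), our bounds do not match. We have not optimized the logarithmic factors, and we claim no gain at the short lengths used in LTE.

## VI. CONCLUSION

We determined, up to logarithmic factors, the synchronization length needed to identify every set of at most \(K\) cells over Rayleigh multipath, when the energy is polynomially large and the power ratio exceeds \(P_0\). With many identities and one frame, each cell costs about \(\sqrt L\) samples, whereas recovering its channel costs \(L\). Multitone sequences attain this length in polynomial time in the presence of continuous frequency offsets. At large power ratios, random Gaussian sequences do not attain it.

## APPENDIX

### A. Proof of Theorem 1

**Choice of signs.** Draw the signs independently and uniformly. Fix a unit vector \(x\in\mathcal X(3k,6J)\), and put \(\nu_p=\sum_j|x_j(p)|^2\). Then \(\sum_p\nu_p=1\). The Cauchy–Schwarz inequality in the DFT domain gives \(\nu_p\le6J/n\).

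The variables \(|(\Phi x)(p)|^2\) are independent, with means \(\nu_p\) and sub-exponential norms at most \(c\nu_p\). Bernstein's inequality [19, Thm. 2.8.1] gives
\[
\Pr\big\{\,\big|\|\Phi x\|^2-1\big|>1/16\big\}\le2\exp(-cn/J).
\]
The set \(\mathcal X(3k,6J)\) is a union of at most \(C^{3k}n^{18kJ}\) coordinate subspaces in the DFT basis. The unit sphere of each has a \(1/4\)-net with at most \(9^{36kJ}\) points. The norm of a hermitian form is at most twice its largest absolute value on such a net.

Since \(k\le17C\sqrt J\), we have \(\ln n\le\ln c_2+cJ\). The logarithm of the total number of net points is therefore at most \(ckJ(J+\ln c_2)\), while \(n/J=c_2kJ^2\). For a large \(c_2\), independent of \(c_1\ge1\), we can fix signs such that
\[
\big|\|\Phi x\|^2-\|x\|^2\big|\le\|x\|^2/8\qquad\text{for all }x\in\mathcal X(3k,6J). \tag{7}
\]

**Accuracy of Step 2.** Suppose that \(z=\Phi x^\circ+\xi\) with \(x^\circ\in\mathcal X(k,2J)\). For an iterate \(\tilde x\), let \(u=\tilde x+\Phi^*(z-\Phi\tilde x)\). Let \(u'\) be the projection of \(u\) onto the coordinate subspace spanned by the supports of \(x^\circ,\tilde x\) and \(\Pi(u)\). This subspace lies in \(\mathcal X(3k,6J)\).

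The point \(\Pi(u)\) is at least as close to \(u\) as \(x^\circ\) is, and hence at least as close to \(u'\). By (7),
\[
\|\Pi(u)-x^\circ\|\le2\|u'-x^\circ\|\le\tfrac14\|\tilde x-x^\circ\|+2\sqrt{9/8}\,\|\xi\|.
\]
After \(J\) iterations,
\[
\|\tilde x-x^\circ\|\le4^{-J}\|x^\circ\|+3\|\xi\|. \tag{8}
\]

**Output of Step 1.** Write \(H_{jmb}=\hat h_j^{(m,1)}(b/L)\). This is a circular Gaussian variable with variance in \([1,P]\). The window of Step 1 lies inside one symbol and skips its first \(L\) samples. On the window, the channel multiplies tone \(b\) by \(H_{jmb}\).

As \(pT+L\) is a multiple of \(L\), we obtain \(z=\Phi x+\tilde w\), where \(x_j=0\) for \(j\notin\mathcal S\). For \(j\in\mathcal S\),
\[
x_j(p)=A_j\psi(p)e(\epsilon_jTp),\qquad
A_j=\alpha\,e(\epsilon_jL)\!\!\sum_{b':(m,b')\in\mathcal D_j}\!\!H_{jmb'}\,\hat\omega_{2L}\Big(f-\epsilon_j-\frac{b'}L\Big). \tag{9}
\]
Each \(\tilde w(p)\) is \(\psi(p)\) times a Gaussian variable of variance at most \(1/(2L)\).

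**Three events.** The following hold together with probability at least \(1-\eta\), for any \(\Theta\).

(i) The sum \(Z=\sum_{j\in\mathcal S}\sum_{(m,b)\in\mathcal D_j}|H_{jmb}|\) is at most \(4KML\sqrt P/\eta\). By Markov's inequality, this fails with probability at most \(\eta/4\).

(ii) In every run of Step 1, \(\|\tilde w\|\le c\sqrt{J/L}\). There are \(nML|\mathcal E|\le2^{cJ}\) Gaussian variables involved, and \(\|\psi\|=1\). A union bound makes the failure probability at most \(\eta/4\).

(iii) Every \(j\in\mathcal S\) has \(|H_{jmb}|^2\ge\theta\) on at least three quarters of its tones. One tone fails with probability at most \(\theta\). Markov's inequality and a union bound give a failure probability of at most \(4K\theta=\eta/2\).

Choose \(\alpha^2=cJ/(L\theta)\), with \(c\) large enough that (ii) gives \(\|\tilde w\|\le\mu/30\). Choose \(c_1\) large enough that (i) gives
\[
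\zeta:=\alpha2^{-J}\sqrt n\,Z\le\mu/100 .
\]
This is possible because \(n\le17c_2KJ^{7/2}\), and \(Z/\sqrt\theta\) is bounded by a fixed power of \(2^\Lambda\).

**Tones that are not overloaded.** Call an active cell \(i\) *present* at \((m,f)\) if it has a tone \((m,b')\) with \(\langle f-\epsilon_i-b'/L\rangle<1/(2L)\). Suppose that at most \(k\) cells are present.

Form \(x^\circ\) from \(x\) as follows. Set the blocks of all cells that are not present to zero. For a present cell \(i\), keep only the DFT frequencies at distance less than \(J/n\) from \(\epsilon_iT\) modulo one. There are at most \(2J\) of these, so \(x^\circ\in\mathcal X(k,2J)\).

By (3) and (9), \(\sum_i\|x_i-x_i^\circ\|\le\zeta\) and \(\|x^\circ\|\le\alpha Z\). In particular, \(\|\Phi(x-x^\circ)\|\le\zeta\). From (8),
\[
\|\tilde x-x\|\le3\|\tilde w\|+5\zeta\le0.15\,\mu. \tag{10}
\]

**Counting votes.** Fix \(j\) and \(\epsilon'\), and consider \(f=b/L+\epsilon'\) for \((m,b)\in\mathcal D_j\). A cell of another region is never present. Its tones are either in another frame or at cyclic distance at least \(2\beta_0+1\) from \(b\), while \(|\epsilon'-\epsilon_i|\le2\epsilon\).

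For a cell \(i\ne j\) of the same region, at most one residue \(d=b-b'\) satisfies the condition for presence. By Lemma 1, \(i\) is present on at most \(4\sqrt{J/U}|\mathcal D_j|\) tones of \(j\). There are at most \(K'\) such cells. Hence fewer than \(|\mathcal D_j|/4\) tones have \(k\) or more other cells present, and (10) holds on all remaining tones.

If \(j\notin\mathcal S\), then \(x_j=0\), and none of these remaining tones votes for \((j,\epsilon')\). So \(j\) is rejected.

If \(j\in\mathcal S\), choose \(\epsilon'\) within \(1/(16JL)\) of \(\epsilon_j\). On a tone with \(|H_{jmb}|^2\ge\theta\), (3) and (9) give \(\|x_j\|=|A_j|\ge\mu/2-\zeta\). If (10) also holds, the tone votes for \((j,\epsilon')\). By (iii), more than half of the tones do so, and \(j\) is accepted.

**Length, energy and complexity.** We have \(N\le cJ^4kL\), and (4) gives the stated length. The tones are orthogonal over a symbol, so the energy of cell \(j\) is
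\[
\alpha^2|\mathcal D_j|\,nT\le cJ^{11/2}Kk\sqrt{ML}/\eta\le cJ^6K\big(K+\sqrt{ML}\big)/\eta .
\]
Steps 1–3 are run \(ML|\mathcal E|\) times. Each run takes \(O(N)\) operations for windowing and \(O(CJ)\) transforms and sorts of polynomial size. ∎

### B. Hiding One Cell behind Others

In Appendices B–D, we redefine \(J=\lceil4\Lambda'\rceil\) and use the windows (3) with this value. Put \(\ell_0=\lfloor L/4\rfloor\) and \(\delta=1/(10L\sqrt{MR})\).

**A filter bank.** If \(\ell_0<2J\), let \(B=1\) and let \(\chi\) be the unit impulse. Otherwise let \(B=\lfloor\ell_0/(2J)\rfloor\), and define \(\chi\) by
\[
\hat\chi(f)=\frac1{\|\omega_{2B}\|^2}\int_{-1/(2B)}^{1/(2B)}|\hat\omega_{2B}(f-f')|^2\,df'.
\]
In both cases \(L/(32J)\le B\le L\), and \(\chi\) is supported in \([-\ell_0,\ell_0]\). By Parseval's identity and (3),
\[
\hat\chi\ge0,\qquad\sum_{b=0}^{B-1}\hat\chi\Big(f-\frac bB\Big)=1,\qquad\int_0^1\hat\chi=\frac1B,\qquad\hat\chi(f)\le2^{-J}\ \text{ if }\langle f\rangle\ge\frac1B. \tag{11}
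\]

Let \(W_b\) denote multiplication by \(e(bt/B)\), and put \(\chi_b=W_b\chi\). A *slot* is a pair \(\sigma=(m,b)\) with \(0\le b<B\). The *piece* of cell \(i\) in this slot is
\[
u_{i\sigma}=\chi*W_{-b}s_i^{(m)}.
\]
For any two slots of the same frame,
\[
\chi_b*W_{b-b'}s_i^{(m)}=W_b\,u_{i,(m,b')}. \tag{12}
\]
Thus an offset of \((b-b')/B\) moves a piece from band \(b'\) to band \(b\). All pieces are supported in one interval of at most \(N\) samples, and we regard them as vectors in \(\mathbb C^N\).

**Cost and volume.** For a family \(\mathcal U=\{u_i\}\) of pieces, define
\[
\tau(u\mid\mathcal U)=u^*\Big(\delta^2I+\sum_iu_iu_i^*\Big)^{-1}u,\qquad
V(\mathcal U)=\log_2\det\Big(I+\delta^{-2}\sum_iu_iu_i^*\Big).
\]
The cost \(\tau(u\mid\mathcal U)\) is the minimum of \(\sum_i|a_i|^2+\delta^{-2}\|\xi\|^2\) over all representations \(u=\sum_ia_iu_i+\xi\). Adding \(u\) to \(\mathcal U\) increases the volume \(V\) by \(\log_2(1+\tau)\ge\min\{1,\tau\}\).

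**Lemma 2.** Every family of at most \(C\) pieces satisfies
\[
V\le D:=\frac{3N}B\log_2\big(1+CE\delta^{-2}\big)+1\le\frac{cN\Lambda'}B.
\]
If the sequences are random with mean energy at most \(E\), the same bound holds for \(\mathbb EV\).

*Proof:* Let \(E'\) be the sum of the energies of the sequences from which the pieces are taken. In the \(N\)-point DFT basis, at most \(3N/B\) frequencies have \(\langle f\rangle<1/B\). The pieces have total energy at most \(E'\), and by (11) at most \(4^{-J}E'\) lies on the other frequencies. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Therefore
\[
V\le\frac{3N}B\log_2\big(1+E'\delta^{-2}\big)+2\cdot4^{-J}E'\delta^{-2}.
\]
The right side is increasing and concave in \(E'\). Its last term is at most one at \(E'=CE\). ∎

**Lemma 3.** Let \(\mathcal I\) be a set of fewer than \(K\) cells with admissible offsets \(\epsilon_i\), and put \(\tilde s_i^{(m)}(t)=e(\epsilon_it)s_i^{(m)}(t)\). Suppose that some \(j\notin\mathcal I\) satisfies, in every slot \(\sigma=(m,b)\),
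\[
\chi_b*s_j^{(m)}=\sum_{i\in\mathcal I}a_{i\sigma}\,\chi_b*\tilde s_i^{(m)}+\xi_\sigma. \tag{13}
\]
Put \(\gamma_\sigma=\sum_i|a_{i\sigma}|^2\). If
\[
\sum_\sigma\|\xi_\sigma\|^2\le6MB\delta^2\qquad\text{and}\qquad\sum_\sigma\gamma_\sigma^2\le\frac{P^2B}{2\kappa^2RL}, \tag{14}
\]
then no detector is reliable.

*Proof:* Summing (13) over \(b\) and using (11),
\[
s_j^{(m)}=\sum_{i\in\mathcal I}g_i^{(m)}*\tilde s_i^{(m)}+\xi^{(m)},\qquad g_i^{(m)}=\sum_ba_{i,(m,b)}\chi_b,\qquad\xi^{(m)}=\sum_b\xi_{(m,b)}. \tag{15}
\]
Let \(\varphi_m=\sum_i|\hat g_i^{(m)}|^2\). Jensen's inequality with the weights \(\hat\chi(f-b/B)\) gives \(\varphi_m(f)\le\sum_b\hat\chi(f-b/B)\gamma_{(m,b)}\). Integrating, and applying Jensen's inequality again for the square,
\[
\int_0^1\varphi_m\le\frac1B\sum_b\gamma_{(m,b)},\qquad\int_0^1\varphi_m^2\le\frac1B\sum_b\gamma_{(m,b)}^2. \tag{16}
\]

We compare the active sets \(\mathcal I\) and \(\mathcal I\cup\{j\}\). Every cell of \(\mathcal I\) has power \(P/L\) on each tap. Cell \(j\) has zero offset, and power \(1/L_0\) on each of the \(L_0=L-2\ell_0\ge L/2\) taps \(\ell_0,\dots,L-1-\ell_0\).

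The contribution of \(i\in\mathcal I\) to (1) is \(\tilde h_i*\tilde s_i\), where \(\tilde h_i(\ell)=e(\epsilon_i\ell)h_i(\ell)\) has the same distribution as \(h_i\). When \(j\) is active, (15) gives, with superscripts omitted,
\[
y=\sum_{i\in\mathcal I}\big(\tilde h_i+g_i*h_j\big)*\tilde s_i+h_j*\xi+w. \tag{17}
\]
Each \(g_i*h_j\) is supported in \(\{0,\dots,L-1\}\). Cell \(j\) therefore appears as a perturbation of the other channels, together with a small residual.

First remove the residual \(h_j*\xi\). Given the channels, it shifts the noise, with a Kullback–Leibler divergence equal to its energy. By (14), its mean energy over all observations is
\[
R\sum_m\|\xi^{(m)}\|^2\le6MRB^2\delta^2\le0.06 .
\]
By Pinsker's inequality, removing it changes the distribution of the observations by at most \(\sqrt{0.03}\) in total variation.

Next let \(Q_m\) map the \(L_0\) taps of \(h_j\) to \((g_i^{(m)}*h_j)_{i\in\mathcal I}\). The matrix \(Q_m^*Q_m\) is Toeplitz with symbol \(\varphi_m\), so \(\|Q_mQ_m^*\|_F^2\le L_0\int\varphi_m^2\). Let \(Q\) be block diagonal with \(R\) copies of each \(Q_m\).

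The channels of \(\mathcal I\) have covariance \(\Gamma\succeq(P/L)\lambda_{\min}(\Theta)I\). The perturbation is independent of them and has covariance \(\Delta\preceq\lambda_{\max}(\Theta)QQ^*/L_0\). Since \(x-\ln(1+x)\le x^2/2\) for \(x\ge0\), the divergence of \(\mathcal{CN}(0,\Gamma+\Delta)\) from \(\mathcal{CN}(0,\Gamma)\) is at most
\[
\frac12\big\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\big\|_F^2
\le\frac12\Big(\frac{\kappa L}{PL_0}\Big)^2\frac{RL_0}B\sum_\sigma\gamma_\sigma^2\le\frac12 .
\]
The corresponding total variation distance is at most \(1/2\).

The observations under the two active sets are thus within \(1/2+\sqrt{0.03}<0.8\) in total variation. A reliable detector requires a distance of at least \(1-2\eta\ge0.8\). ∎

### C. Proof of Theorem 2

Let \(\beta=\lfloor\epsilon B\rfloor+1\), so that \(\beta\le B\). Divide the slots of each frame into \(\lceil B/\beta\rceil\) *classes* of at most \(\beta\) consecutive bands. There are at most \(2MB/\beta\) classes. By (12), an admissible offset can move a piece to any other slot of its class.

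Let \(F\) be the least positive integer with \(F^2P^2\ge2\kappa^2RL\sqrt{M/B}\). We show that no detector is reliable if
\[
3F\sqrt{MB}\,D<K\qquad\text{and}\qquad5FMBD/\sqrt\beta<C. \tag{18}
\]

**Two selection procedures.** We keep a pool, which initially contains all cells. Selected cells leave the pool, so all selected sets are disjoint.

(a) Let \(\mathcal A\) be a set of at most \(t^2\) slots. Start with \(\mathcal H=\emptyset\). As long as some cell \(j\) in the pool violates
\[
\sum_{\sigma\in\mathcal A}\min\big\{1,\ \tau\big(u_{j\sigma}\mid\{u_{i\sigma}\}_{i\in\mathcal H}\big)\big\}\le t, \tag{19}
\]
move it to \(\mathcal H\). Each move increases \(\sum_{\sigma\in\mathcal A}V(\{u_{i\sigma}\}_{i\in\mathcal H})\) by more than \(t\). By Lemma 2, the procedure ends with \(|\mathcal H|\le tD\).

(b) Let \(\mathcal A\) be a class. Start with \(\mathcal G=\emptyset\). As long as some cell \(j\) in the pool and some \(\sigma\in\mathcal A\) violate
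\[
\tau\big(u_{j\sigma}\mid\{u_{i\sigma_i}\}_{i\in\mathcal G}\big)\le1, \tag{20}
\]
move \(j\) to \(\mathcal G\) and set \(\sigma_j=\sigma\). Each move increases the volume by more than one, so \(|\mathcal G|\le D\). We call \(\mathcal G\) a *movable group*. With suitable offsets, it represents any remaining cell in any one chosen slot of \(\mathcal A\), at cost at most one.

**Reserving cells.** Apply (a) to all slots with \(t=\sqrt{MB}\), and call the result \(\mathcal H_0\). For each class \(\mathcal A\), apply (a) with \(t=\sqrt\beta\) to obtain \(\mathcal H_{\mathcal A}\). Then apply (b) repeatedly to obtain \(\lfloor\sqrt\beta\rfloor\) movable groups for this class. This round removes at most
\[
\sqrt{MB}\,D+\frac{2MB}\beta\cdot2\sqrt\beta\,D\le\frac{5MBD}{\sqrt\beta}
\]
cells. Perform \(F\) rounds. By (18), some cell \(j\) remains. It satisfies (19) or (20) for every set that was selected.

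**Choosing the interferers.** Consider one round. Activate \(\mathcal H_0\) with zero offsets. Call a slot *exposed* if the piece of \(j\) has cost greater than one relative to \(\mathcal H_0\). By (19), at most \(\sqrt{MB}\) slots are exposed. Suppose that a class \(\mathcal A\) contains \(\nu\) of them.

- If \(\nu\le\sqrt\beta\), activate a different movable group for each exposed slot. This uses at most \(\nu D\) cells.
- If \(\nu>\sqrt\beta\), activate \(\mathcal H_{\mathcal A}\) with zero offsets. By (19), at most \(\lfloor\sqrt\beta\rfloor\) slots of \(\mathcal A\) have cost greater than one relative to it. Activate a different movable group for each of these. This uses at most \(2\sqrt\beta D\le2\nu D\) cells.

The round activates at most \(3\sqrt{MB}\,D\) cells. Each receives a single admissible offset, because a movable group serves only one slot.

By (12), we obtain a representation (13) of cost at most one in every slot. By (19) for \(\mathcal H_0\), these costs sum to at most \(\sqrt{MB}\).

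Now average the representations from the \(F\) rounds. They use disjoint sets of cells, fewer than \(K\) in total by (18). The averaged representation satisfies
\[
\gamma_\sigma\le1/F,\qquad\sum_\sigma\gamma_\sigma\le\sqrt{MB}/F,\qquad\|\xi_\sigma\|\le\delta. \tag{21}
\]
Hence \(\sum_\sigma\gamma_\sigma^2\le\sqrt{MB}/F^2\). By the choice of \(F\), (14) holds, and Lemma 3 rules out a reliable detector.

**The bound.** A reliable scheme must violate (18). With \(D\le cN\Lambda'/B\), this gives
\[
N\ge\frac c{F\Lambda'}\min\Big\{K\sqrt{\frac BM},\ \frac{C\sqrt\beta}M\Big\}. \tag{22}
\]
Finally, \(B\ge cL/\Lambda'\), \(\beta\ge c(1+\epsilon L)/\Lambda'\) and \(F\le c\Lambda'^{1/4}\max\{1,P_0/P\}\). Substituting these in (22) proves the theorem. ∎

### D. Proofs of Theorems 3 and 4

*Proof of Theorem 3:* Suppose that a reliable scheme has \(N<c\Psi/\Lambda'^2\), with \(c\) small. Then (18) holds with \(F=1\). One round of Appendix C gives \(\mathcal I\) and \(j\) satisfying (21). By (15) and (16), \(\sum_i\|g_i\|^2\le1/\sqrt B\) and \(\|\xi\|\le1/10\).

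Give each cell of \(\mathcal I\) power \(1/L\) on every tap. Give \(j\) zero offset and a single tap \(h\sim\mathcal{CN}(0,1)\) at delay \(\ell_0\). All average powers are one.

Given \(h\), (17) shows that cell \(j\) shifts the other channels and the noise. The divergence caused by these shifts is at most
\[
|h|^2\big(L/\sqrt B+0.01\big)\le2|h|^2L/\sqrt B .
\]
If \(|h|^2\le\sqrt B/(4L)\), the observations are within \(1/2\) in total variation of those for the active set \(\mathcal I\). The detector then outputs \(\mathcal I\) with probability at least \(0.4\).

This condition on \(h\) has probability at least \(\sqrt B/(8L)\). Therefore \(\eta\ge\sqrt B/(20L)\ge1/(20\sqrt{32JL})\). For a small enough constant, this contradicts the hypothesis on \(\eta\). ∎

*Proof of Theorem 4:* Let \(q=\lceil16D\rceil\). The hypothesis on \(N\) gives \(Jq<K\). Fix \(J\) disjoint groups of \(q\) cells, and a further cell \(j\). All offsets are zero.

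Fix a slot and a group, and let \(\tau\) be the cost of the piece of \(j\) relative to the group. The pieces in this slot are i.i.d., and costs decrease as a family grows. The expected increments of the volume are therefore nonincreasing. Lemma 2 gives
\[
\mathbb E\log_2(1+\tau)\le D/(q+1)\le1/16 .
\]

Given the group, \(\tau\) is a nonnegative quadratic form in a circular Gaussian vector. If its conditional mean is \(\bar\tau\), its conditional second moment is at most \(2\bar\tau^2\). By the Paley–Zygmund inequality, \(\tau\ge\bar\tau/2\) with conditional probability at least \(1/8\). It follows that \(\Pr\{\bar\tau\ge2\}\le1/2\).

The groups are independent. Except with probability \(MB2^{-J}\le1/4\), every slot has a group with \(\bar\tau<2\). Choose one such group for each slot, and let \(\tau_\sigma\) be the resulting cost. The choice does not depend on the sequences of \(j\), so each \(\tau_\sigma^2\) has conditional mean at most \(8\).

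By Markov's inequality, \(\sum_\sigma\tau_\sigma^2\le32MB\), except with a further probability of \(1/4\). On the remaining event, which has probability at least \(1/2\), we have representations (13) with
\[
\sum_\sigma\|\xi_\sigma\|^2\le\delta^2\sum_\sigma\tau_\sigma\le6MB\delta^2,\qquad
\sum_\sigma\gamma_\sigma^2\le32MB\le\frac{P^2B}{2\kappa^2RL}.
\]
Lemma 3 completes the proof. ∎

## REFERENCES

[1] N. Rajamohan, A. Joshi, and A. P. Kannu, "Joint block sparse signal recovery problem and applications in LTE cell search," *IEEE Trans. Veh. Technol.*, 2017.

[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, 2010.

[3] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

[4] R. Lupas and S. Verdú, "Linear multiuser detectors for synchronous code-division multiple-access channels," *IEEE Trans. Inf. Theory*, 1989.

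[5] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[6] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266, 2019.

[7] J. Bai and E. G. Larsson, "A unified activity detection framework for massive access: Beyond the block-fading paradigm," arXiv:2410.17113, 2024.

[8] Y. Chi, Y. Xie, and R. Calderbank, "Compressive demodulation of mutually interfering signals," arXiv:1303.3904, 2013.

[9] J. Luo and D. Guo, "Neighbor discovery in wireless ad hoc networks based on group testing," in *Proc. Allerton Conf.*, 2008.

[10] X. Chen, L. Liu, D. Guo, and G. W. Wornell, "Asynchronous massive access and neighbor discovery using OFDMA," *IEEE Trans. Inf. Theory*, 2023.

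[11] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[12] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Inf. Transm.*, 1982.

[13] F. R. K. Chung, J. A. Salehi, and V. K. Wei, "Optical orthogonal codes: Design, analysis and applications," *IEEE Trans. Inf. Theory*, 1989.

[14] A. De Bonis, "New selectors and locally thin families with applications to multi-access channels supporting simultaneous transmissions," *Theoret. Comput. Sci.*, 2019.

[15] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[16] I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert, "Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements," *IEEE Trans. Signal Process.*, 2020.

[17] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, "Simple and practical algorithm for sparse Fourier transform," in *Proc. SODA*, 2012.

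[18] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *Proc. APPROX/RANDOM*, 2016.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
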